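# On Union Bounds and Compressed Sensing with Dependent Columns: Exact Restricted Isometries of Random Fourier Matrices at Slowly Growing Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lim and Stojanovic studied the tightness of union bounds for sampling matrices with independent columns, and asked what happens when the columns are dependent. We consider $m=\lceil k\log n/\rho\rceil$ random rows of the discrete Fourier transform of prime order $n$, with $\rho>0$ fixed.

For sparsity $k=o(\sqrt{\log n}/\log\log n)$, we determine the extreme singular values over all $k$-column submatrices, up to an error $o(1)$. They are given by a variational problem that expresses a union bound over additive configurations. They lie within $\sqrt{2\rho}+o(1)$ of one. If also $k\to\infty$, the threshold for restricted isometry at small distortion $\delta$ is asymptotically $2\Gamma^2\delta^{-2}k\log n$ rows. The absolute constant $\Gamma$ is defined by an extremal problem and satisfies $1.12<\Gamma^2\le2$. For complex Gaussian matrices, the same expression with $1$ in place of $\Gamma$ suffices.

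Our lower bound on the threshold extends to all large $k\le n^c$, for a small $c>0$. Thus, at small distortion, Fourier sampling is strictly worse than complex Gaussian sampling, although the underlying group has no nontrivial proper subgroup.

## I. Introduction

"Worst-case" guarantees in compressed sensing (CS) are commonly proved by a union bound over all supports of size $k$. Blanchard, Cartis and Tanner [2] asked how much this loses, and Bah and Tanner [3] improved the bound by grouping supports. Lim and Stojanovic [1] approached the question through Poisson approximation of U-statistics. Their method needs independent columns, and they left dependent columns as an open direction. Exact asymptotics for fixed or slowly growing $k$ have since been obtained for Wishart and Gaussian symmetric matrices [4]–[6].

The standard ensemble with dependent columns is the partial Fourier matrix. Following [7]–[9], Burstein, Iosevich and Krause [10] proved that $O(k\log k\log(n/k))$ rows suffice at fixed distortion. This order is necessary for Walsh matrices [11]. For the cyclic transform the conjectured order is $k\log n$, see [8], [11]. None of these results identifies a leading constant. The obstructions in [11], [12] come from subgroups, and so disappear for prime $n$. Moreover, Fourier and Gaussian matrices behave alike in "average-case" experiments [13]. One might therefore expect the Gaussian constant. We show that the true constant is larger.

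**Contributions**: Throughout, $n$ is prime and $m$ is proportional to $k\log n$.

- For $k=o(\sqrt{\log n}/\log\log n)$, a refined union bound is tight at every fixed distortion (Theorem 1).
- The resulting variational problem obeys the classical estimate for real Gaussian matrices, with the same constant (Theorem 2).
- For large $k$ and small distortion, that problem is governed by one constant $\Gamma$, with $1.12<\Gamma^2\le 2$ (Theorem 3). In the range of Theorem 1, only supports with order $k^3$ additive quadruples exceed the complex Gaussian value (Corollary 1).
- For large $k\le n^c$, Fourier matrices need at least 12% more rows than complex Gaussian matrices at small distortion. To keep the least singular value above a small fixed level, they need almost $\pi$ times as many, or more (Theorem 4).

Several ideas come from elsewhere. Green [14] organized a union bound by additive type to study random Cayley graphs. Taking the first moment over all linear images is the principle behind the thresholds for random linear codes in [15], and Theorem 1 is an analogue on the torus. We use radial isotropy [16], [17], which was combined with heat flow in [18] and applied to configurations with many short linear relations in [19]. We also use the sampling argument of Croot and Sisask [21].

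**Organization**: Section II gives background. Section III shows that the refined union bound is tight, and Section IV evaluates it. Section V concludes. The longer technical proofs are in the Appendix.

**Notation**: Logarithms are natural. We write $\mathbb T=\mathbb R/\mathbb Z$, $e(u)=e^{2\pi iu}$, and $\chi_w(z)=e(\langle w,z\rangle)$ for $w\in\mathbb Z^d$ and $z\in\mathbb T^d$. An integral without a measure is over the uniform measure on the torus. For a probability density $p$, let $\mathcal D(p)=\int p\log p$. The abbreviation w.h.p. means with probability tending to one as $n\to\infty$ through primes.

## II. Preliminaries

### A. Compressed sensing theory

Fix $\rho>0$ and put $m=\lceil k\log n/\rho\rceil$. Let $t_1,\dots,t_m$ be IID and uniform on $\mathbb F_n$. The partial Fourier matrix $\Phi$ has entries $\Phi_{rs}=m^{-1/2}e(st_r/n)$, for $s\in\mathbb F_n$. With $\mathcal S$ ranging over size-$k$ sets of columns, let
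$$A^+=\max_{\mathcal S}\sigma_{\max}^2(\Phi_{\mathcal S}),\qquad A^-=\min_{\mathcal S}\sigma_{\min}^2(\Phi_{\mathcal S}).$$
The restricted isometry constant is $\delta_k=\max(A^+-1,\,1-A^-)$. We compare with the following Gaussian union bounds.

**Theorem A (cf. [1], [2]).** *Replace $\Phi$ by a matrix of IID centered Gaussians of variance $1/m$. In the real case, w.h.p. $|\sqrt{A^\pm}-1|\le\sqrt{2\rho}+o(1)$. In the complex case, w.h.p. $A^\pm-1-\log A^\pm\le\rho+o(1)$.*

Both statements follow from the chi-square Chernoff bound. Indeed, $\binom nk\le e^{\rho m}$, and a net on each support has size $e^{O(k)}=e^{o(m)}$. In the complex case we obtain
$$\delta_k\le\sqrt{2\rho}+O(\rho)\quad(\rho\le1),\qquad A^-\ge e^{-\rho-1}.\tag{1}$$

### B. U-statistics and configurations

The U-statistic of [1] counts the supports that violate a given distortion. For Fourier matrices, all $n$ translates of a support have the same Gram matrix. The count is therefore a multiple of $n$. It has no nondegenerate Poisson limit, and the plain union bound loses a factor of at least $n$. We will count different objects.

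A **configuration** is a finite set $S\subset\mathbb Z^d$, for any $d$. For $x\in\mathbb C^S$ put
$$f_x=\sum_{v\in S}x_v\chi_v,\qquad c_x(w)=\sum_{v-v'=w}x_v\overline{x_{v'}}.$$
Each $\theta\in\mathbb F_n^d$ maps $S$ to the columns $\langle v,\theta\rangle$. If this map is injective, we may place $x$ on those columns, and then
$$\|\Phi x\|_2^2=\frac1m\sum_{r=1}^m|f_x(t_r\theta/n)|^2.\tag{2}$$
So we must decide which distributions the points $t_r\theta/n$ can follow, for the most favorable $\theta$.

For a subspace $V\subset\mathbb Q^d$, let $E_V$ retain the Fourier coefficients that lie in $V$. Equivalently, $E_V$ averages over the subtorus that annihilates $V\cap\mathbb Z^d$.

**Definition 1.** A strictly positive trigonometric polynomial $p$ with $\int p=1$ is **$\epsilon$-admissible** if
$$\mathcal D(E_Vp)\le\epsilon\dim V\quad\text{for every subspace }V\subset\mathbb Q^d.$$
Let $a_k^+(\epsilon)$ and $a_k^-(\epsilon)$ be the supremum and infimum of $\int|f_x|^2p$. They are taken over all $d$, all configurations with $|S|\le k$, all unit vectors $x$, and all $\epsilon$-admissible $p$.

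For $\epsilon=\log n/m$, each constraint is a union bound. The restriction of $\theta$ to $V$ has $n^{\dim V}$ values, and each produces the distribution $E_Vp$ with probability roughly $e^{-m\mathcal D(E_Vp)}$.

Mixing $p$ with the uniform density shows that
$$|a_k^\pm(t\epsilon)-1|\ge t\,|a_k^\pm(\epsilon)-1|,\qquad 0<t\le1.\tag{3}$$

We quote two results. Let $\mathcal E(S)$ denote the number of additive quadruples $v_1-v_2=v_3-v_4$ in $S$.

**Theorem B (cf. [16]–[18]).** *Consider $LD$ nonzero vectors in $\mathbb R^D$, counted with multiplicity. Suppose every subspace $U$ contains at most $L\dim U$ of them. Then for every $L'>L$ there is an inner product whose unit vectors $\hat v=v/|v|$ satisfy $\sum_v\langle\hat v,b\rangle^2\le L'|b|^2$ for all $b$.*

**Theorem C (Balog–Szemerédi–Gowers and Ruzsa, cf. [20], ch. 2).** *If $|S|\le k$ and $\mathcal E(S)\ge\tau k^3$, then some $S'\subset S$ has $|S'|\ge c_\tau k$ and $|S'-S'|\le C_\tau k$. Also, all finite sets satisfy $|Y||X-Z|\le|X-Y||Y-Z|$.*

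## III. Refined union bound theorem: "worst-case" behavior

**Theorem 1.** *Fix $\rho>0$, and let $2\le k=o(\sqrt{\log n}/\log\log n)$. Then $A^\pm-a_k^\pm(\rho/k)\to0$ in probability.*

We will use that $a_k^+(\rho/k)$ is bounded uniformly in $k$. This follows from Theorem 2, whose proof is independent of this section.

Let $M\ge\max(q,10)$ be an integer and put $H=M^6$. Call a vector of $\mathbb Z^q$ *short* if its entries are at most $H$ in absolute value. A configuration $S$ has **complexity $(q,M)$** if:

- its ambient lattice $\mathbb Z^d$ is presented as $\mathbb Z^q/\mathcal L$, where $\mathcal L$ consists of the integer points in the rational span of some short vectors;
- each point of $S$ has a preimage of $\ell_1$-norm at most $M$.

Let $\mathcal F\subset\mathbb Z^d$ be the image of the short vectors, so that $|\mathcal F|\le M^{7q}$. Call $\theta\in\mathbb F_n^d$ *generic* if $\langle w,\theta\rangle\ne0$ for all nonzero $w\in\mathcal F$. A generic $\theta$ is injective on $S$.

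**Lemma 1.** *Let $S$ have complexity $(q,M)$ and size at most $k$, and let $M^{7q}<n$.*

1. *The short vectors defining $\mathcal L$ also span it modulo $n$. Linearly independent subsets of $\mathcal F$ remain independent modulo $n$.*
2. *There is a random $\zeta\in\mathbb T^d$ whose density $\kappa$ has spectrum in $\mathcal F$ and satisfies $\kappa\le|\mathcal F|$. With probability at least $1-e^{-M^2}$, it obeys*
$$\big||f_x(z+\zeta)|^2-|f_x(z)|^2\big|\le4\pi k/M\quad\text{for all }z\text{ and all unit }x.$$
3. *If $\theta$ is generic, and $t\in\mathbb F_n$ is uniform and independent of $\zeta$, then $t\theta/n+\zeta$ is uniform on $\mathbb T^d$.*

The proof is in Appendix A. The next two propositions pass from the matrix to the variational problem and back. In both, $\epsilon=\log n/m$.

**Proposition 1.** *Let $M\ge\max(k,10)$ and $k^2\log M=o(\log n)$. Suppose $\Pr\{A^+\ge a\}$ is bounded away from zero. Then there are a size-$k$ configuration of complexity $(k,M)$, a unit vector $x$, and a $(1+o(1))\epsilon$-admissible $p\le M^{7k}$, such that*
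$$\int|f_x|^2p\ge a-O(k/M).$$
*If instead $\Pr\{A^-\le a\}$ is bounded away from zero, the same holds with $\int|f_x|^2p\le a+O(k/M)$.*

*Proof.* For each outcome in the event, choose a witnessing support $(s_1,\dots,s_k)$ and unit vector $x$. Round $x$ to a $(1/M)$-net of the unit sphere of $\mathbb C^k$, of size at most $(3M)^{2k}$. This changes $\|\Phi x\|_2^2$ by at most $2k/M$.

Define $\mathcal L$ from all short vectors $b$ with $\sum_i b_is_i=0$ in $\mathbb F_n$. There are at most $M^{7k^2}$ possibilities for $\mathcal L$. Hence $\mathcal L$ and $x$ are constant on a subevent $\mathcal B$ of probability $n^{-o(1)}$.

Let $v_i$ be the image of the $i$-th basis vector in $\mathbb Z^k/\mathcal L\cong\mathbb Z^d$. By Lemma 1, on $\mathcal B$ we have $s_i=\langle v_i,\theta\rangle$ for a random $\theta\in\mathbb F_n^d$. This $\theta$ is generic, because $\mathcal L$ contains every short relation. Let $p$ be the density of $t_r\theta/n+\zeta$ given $\mathcal B$, where $r$ is an independent uniform row index. By (2) and Lemma 1, $p\le M^{7k}$ and $\int|f_x|^2p$ satisfies the required bound.

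Fix $V\neq0$, and let $\theta_V$ be the restriction of $\theta$ to $V\cap\mathbb Z^d$. Condition on $\mathcal B$ and on $\theta_V=\omega$. The law of $(t_1,\dots,t_m)$ then has divergence $-\log\Pr\{\mathcal B,\theta_V=\omega\}$ from uniform. By superadditivity and convexity, the divergence of $t_r$ is at most $1/m$ times this.

The image of $t_r\theta/n+\zeta$ in the torus dual to $V\cap\mathbb Z^d$ depends on $\theta$ only through $\omega$. By Lemma 1, it would be uniform if $t_r$ were uniform. Apply data processing, and average over the at most $n^{\dim V}$ values of $\omega$, to get
$$m\,\mathcal D(E_Vp)\le\dim V\log n-\log\Pr\{\mathcal B\}\le(1+o(1))\dim V\log n.$$
Finally, mix in a proportion $1/M$ of the uniform density to make $p$ strictly positive. ∎

**Proposition 2.** *For each $\eta\in(0,1)$ there is $c>0$ with the following property. Let $S$ have size at most $k$ and complexity $(q,m)$, with $q\le k$. Let $x\in\mathbb C^S$ be a unit vector. Let $p\le B$ be $(1-\eta)\epsilon$-admissible, where $B\ge2$ and*
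$$q\log m\log B\le c\log n.\tag{4}$$
*Then w.h.p. some $k$-sparse unit vector $y$ has $\|\Phi y\|_2^2=\int|f_x|^2p+o(1)$.*

The proof is a truncated second moment calculation, given in Appendix A.

*Proof of Theorem 1.* Here $\log m=O(\log\log n)$ and $k/m\to0$. Proposition 1 with $M=m$, together with (3), shows that w.h.p. $|A^\pm-1|\le|a_k^\pm(\rho/k)-1|+o(1)$.

For the converse, fix a small $\eta$. By (3), we can choose $S$, $x$ and a $(1-3\eta)\epsilon$-admissible $p$ whose value is within $O(\eta)$ of $a_k^\pm(\rho/k)$. Restricting to the span of $S$, we may assume $d\le k$. This choice may be too complex for (4), so we first simplify it.

Hold $n,k,m,S,x,p$ fixed. Consider an auxiliary Fourier matrix of prime order $n'\to\infty$, with $\lceil\log n'/((1-2\eta)\epsilon)\rceil$ rows. Proposition 2 applies to it, so it attains the value $\int|f_x|^2p+o(1)$. Now apply Proposition 1 to the auxiliary matrix, with $M$ equal to the original $m$. We obtain a configuration of complexity $(k,m)$ and a $(1-\eta)\epsilon$-admissible density bounded by $m^{7k}$. The loss in value is $O(k/m)$.

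Since $k^2\log^2m=o(\log n)$, condition (4) now holds for the original matrix. Apply Proposition 2, and let $\eta\to0$. ∎

## IV. Non-asymptotic estimates & the leading constant

The estimates on $a_k^\pm$ below are deterministic and do not involve $n$. They rest on the following decomposition.

Discard the points with $x_v=0$, and translate $S$ so that $0\notin S$. Neither step changes $|f_x|$. Put $V_0=0$. While $S\not\subset V_{j-1}$, choose $V_j\supsetneq V_{j-1}$ to maximize
$$L_j=\frac{|S_j|}{d_j-d_{j-1}},\qquad\text{where } S_j=S\cap(V_j\setminus V_{j-1}),\quad d_j=\dim V_j.$$
We call $S_1,\dots,S_J$ the **layers**. Maximality gives $L_1\ge\dots\ge L_J$, and we set $L_{J+1}=0$. Write $E_j=E_{V_j}$ and $D_j=\mathcal D(E_jp)$. For $\epsilon$-admissible $p$, summation by parts gives
$$\sum_{j>i}L_j(D_j-D_{j-1})\le\sum_{j>i}(L_j-L_{j+1})\epsilon d_j=\epsilon\big(|S\setminus V_i|+L_{i+1}d_i\big).\tag{5}$$

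By maximality, Theorem B applies to the image of $S_j$ in $(V_j/V_{j-1})\otimes\mathbb R$. It gives a Euclidean structure on this space with
$$\sum_{v\in S_j}\langle\hat v,b\rangle^2\le L_j|b|^2.\tag{6}$$
Strictly, the right side carries a common factor arbitrarily close to one. We suppress it, since all our estimates are continuous in this factor.

On functions with spectrum in $V_j$, this structure defines a gradient and a heat semigroup,
$$\nabla\chi_w=iw\chi_w,\qquad P_\tau\chi_w=e^{-\tau|w|^2}\chi_w,$$
where $w$ is read modulo $V_{j-1}$. Each $P_\tau$ is an average of translations. Also $P_\infty=E_{j-1}$ and $E_{j-1}\nabla=0$.

Put $f_j=E_jf_x$ and $u_j=\int|f_j|^2$. We parametrize $g=P_\tau f_j$ by $u=\int|g|^2\in(u_{j-1},u_j]$. Let $\Sigma_u$ be the $2\times2$ Gram matrix of $\nabla\mathrm{Re}\,g$ and $\nabla\mathrm{Im}\,g$, divided by $\int|\nabla g|^2$. By the dual form of (6), its trace $T_u$ satisfies
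$$0\le T_u\le L_j\ \text{ pointwise},\qquad\int T_u=1.\tag{7}$$
For a smooth $\phi:\mathbb C\to\mathbb R$ with Hessian $\phi''$, integration by parts gives
$$\frac{d}{du}E_{j-1}\phi(g)=\frac12E_{j-1}\mathrm{Tr}\big(\Sigma_u\phi''(g)\big).\tag{8}$$

### A. General distortion case

**Theorem 2.** *For all $k$ and $\epsilon$, we have $\big|\sqrt{a_k^\pm(\epsilon)}-1\big|\le\sqrt{2k\epsilon}$.*

*Proof.* Let $a=\int|f_x|^2p$, with $x$ a unit vector and $p$ $\epsilon$-admissible. We show that for every nonzero $\mu<1$,
$$\mu a\le\frac{\mu}{1-\mu}+2k\epsilon.\tag{9}$$
The choice $\mu=1-a^{-1/2}$ then gives $(\sqrt a-1)^2\le2k\epsilon$.

*Step 1: one layer.* Put $b_u=(1-\mu(1-u))^{-1}$ and $\mu_u=\mu b_u$. Then $b_u'=-b_u\mu_u$ and $\mu_u'=-\mu_u^2$. Let $\ell_j=2L_j$, and let $\phi_u(y)=e^\alpha$ with $\alpha=\mu_u|y|^2/\ell_j$.

The Hessian of $\phi_u$ has eigenvalues $(2\mu_u/\ell_j)e^\alpha$ and $(2\mu_u/\ell_j)(1+2\alpha)e^\alpha$. For either sign of $\mu$, both are at least $2\mu_u/\ell_j$. Direct differentiation gives $\partial_u(b_u\phi_u)=-\frac12L_jb_u\mathrm{Tr}\,\phi_u''$. Since $\Sigma_u\preceq L_jI$, (8) yields
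$$\frac d{du}E_{j-1}b_u\phi_u(g)=\frac{b_u}2E_{j-1}\mathrm{Tr}\big((\Sigma_u-L_jI)\phi_u''(g)\big)\le b_u\mu_u\Big(\frac{E_{j-1}T_u}{\ell_j}-1\Big).\tag{10}$$
If $\mu<0$, we also have $\frac12\mathrm{Tr}(\Sigma_u\phi_u'')\le\mu_u\alpha e^\alpha=-\partial_u\phi_u$. In that case $E_{j-1}\phi_u(g)$ is nonincreasing in $u$.

Define
$$Y_j=\mu_{u_j}|f_j|^2,\qquad R_j=E_j\int_{u_j}^1b_u\mu_uT_u\,du,$$
$$N_j(\ell)=1+b_{u_j}(e^{Y_j/\ell}-1)+R_j/\ell.$$
If $\mu<0$, replace $N_j(\ell)$ by its minimum with $e^{Y_j/\ell}$. Integrating the differential inequalities above gives
$$E_{j-1}N_j(\ell_j)\le N_{j-1}(\ell_j).\tag{11}$$
Also $N_j(\ell)>0$ for positive $\ell\ge\ell_{j+1}$. For $\mu<0$, this holds because (7) gives $R_j/\ell\ge b_{u_j}-1$.

*Step 2: changing layers.* We claim that $X_j(\ell)=\ell\log N_j(\ell)$ is nondecreasing for $\ell\ge\ell_{j+1}$. Write $s=1/\ell$, $\alpha=sY_j$, $b=b_{u_j}$, and
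$$h(s)=(b-1)(1-e^{-\alpha})+sR_je^{-\alpha}.$$
Then $N_j=e^\alpha(1+\tilde h)$, where $\tilde h=h$ if $\mu>0$ and $\tilde h=\min(h,0)$ if $\mu<0$. We compute
$$sh'-h=(b-1)\big((1+\alpha)e^{-\alpha}-1\big)-\alpha sR_je^{-\alpha}=(b-1)(\alpha-1+e^{-\alpha})-\alpha h.$$
If $\mu>0$, the middle expression is nonpositive. If $\mu<0$, then $b\le1$ and $\alpha\le0$, so the last expression is nonpositive wherever $h\le0$. In both cases $\tilde h(s)/s$ is nonincreasing. For $\lambda\ge1$, Bernoulli's inequality now gives
$$1+\tilde h(\lambda s)\le1+\lambda\tilde h(s)\le(1+\tilde h(s))^\lambda,$$
which proves the claim.

*Step 3: summation.* The conditional form of the entropy variational inequality is
$$\int p\log N_j\le D_j-D_{j-1}+\int p\log E_{j-1}N_j.$$
With (11), it gives
$$\int X_j(\ell_j)\,p\le\ell_j(D_j-D_{j-1})+\int X_{j-1}(\ell_j)\,p.$$
By Step 2, $X_{j-1}(\ell_j)\le X_{j-1}(\ell_{j-1})$ for $j\geq2$, so these inequalities chain together. At the two ends, $X_J=\mu|f_x|^2$ and $X_0\le R_0=\mu/(1-\mu)$. Now (5) with $i=0$ gives (9). ∎

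### B. Small distortion case

Near the uniform density, divergence is approximately quadratic. This suggests the following extremal problem.

**Definition 2.** A **weight** is a finitely supported, even function $\gamma:\mathbb Z^d\to[0,\infty)$ such that $\sum_{w\in V}\gamma(w)^2\le\dim V$ for every subspace $V$. Define
$$\Gamma_k=\sup\langle\gamma,c_x\rangle,$$
where the supremum is over all $d$, all weights, and all unit vectors $x\ge0$ supported on at most $k$ points.

**Theorem 3.** *The limit $\Gamma=\lim_{k\to\infty}\Gamma_k/\sqrt k$ exists, and $1.12<\Gamma^2\le2$. For every $\eta>0$ there are $k_0$ and $\rho_0>0$ such that, for $k\ge k_0$ and $\rho\le\rho_0$,*
$$(\Gamma-\eta)\sqrt{2\rho}\le|a_k^\pm(\rho/k)-1|\le(\Gamma+\eta)\sqrt{2\rho}.$$

The quadratic approximation is not uniform in the dimension $d$, and the main work is to remove this dependence. Until the limit is shown to exist, $\Gamma$ denotes the upper limit.

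**Lemma 2.** *We have $\Gamma_k^2\le2k$ for every $k$, and $\Gamma^2\ge(1+\sqrt{57/8})^2/12>1.12$.*

*Proof.* Let $x\ge0$. Then $\nabla g=i\sum_{v\in S_j}\beta_v\chi_v\hat v$ with $\beta_v\ge0$. Apply (8) to $\phi(y)=|y|^4$, and use (6) and (7), to get
$$\frac d{du}\int|g|^4=2\int|g|^2T_u+\frac{4\int|\mathrm{Re}(\bar g\nabla g)|^2}{\sum_v\beta_v^2}\le2L_ju+4L_j\max_v\int(\mathrm{Im}\,\bar g\chi_v)^2.$$
The last integral equals $\frac12(u-\int\bar g^2\chi_v^2)$. It is at most $u/2$, since $g$ has nonnegative coefficients. Therefore
$$\int|f_j|^4-\int|f_{j-1}|^4\le2L_j(u_j^2-u_{j-1}^2).$$

Put $L(w)=L_j$ for $w\in V_j\setminus V_{j-1}$. An additive quadruple whose last layer is $S_j$ has its common difference in $V_j$. Summing over $w\in V_J\setminus\{0\}$, we get
$$\sum_{w}\frac{c_x(w)^2}{L(w)}\le\sum_j\frac{\int|f_j|^4-\int|f_{j-1}|^4}{L_j}\le2.$$
As in (5), $\sum_wL(w)\gamma(w)^2\le k$. Cauchy–Schwarz gives $\Gamma_k^2\le2k$.

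For the lower bound, take $x$ constant on
$$S=\{0,\dots,R-1\}\times\{0,1\}^3,\qquad k=8R.$$
Then $c_x(i,w)=(1-|i|/R)2^{-\|w\|_1}$, for $|i|<R$ and $w\in\{-1,0,1\}^3$. Put $N=\sum_i(1-|i|/R)^2\sim2R/3$. Set $\gamma=c_x/\sqrt N$ on the first axis, except that $\gamma(0)=0$. Set $\gamma=\sqrt{24/19}\,c_x/\sqrt N$ off that axis.

We check that $\gamma$ is a weight for large $R$. A subspace not containing the axis meets the support in at most 27 points, so its $\gamma^2$-mass is $O(1/R)$. Any other subspace is $\mathbb Q\times U$, with $U\subset\mathbb Q^3$ of some dimension $j$. Since $U$ projects injectively onto some $j$ coordinates, the mass is at most
$$1+\tfrac{24}{19}\big((3/2)^j-1\big)\le1+j,\qquad j=0,1,2,3.$$
Finally, $\langle\gamma,c_x\rangle\sim\sqrt N(1+\sqrt{57/8})$ and $N/k\to1/12$. ∎

The next lemma is a quadratic estimate that holds in every dimension. Write $\xi_w=\int\chi_wp$. For $v,v'$ in the same layer, let $\vartheta_{vv'}$ be the angle between $\hat v$ and $\hat v'$. For points in different layers, put $\vartheta_{vv'}=\pi/2$.

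**Lemma 3.** *Let $|S|\le k$, let $p$ be $\epsilon$-admissible, and put $\rho=k\epsilon$. For any $i$, let $\sum^*$ run over ordered pairs of distinct points of $S$ that do not both lie in $V_i$. Then*
$$\sum\nolimits^*\big(1-(\cos\vartheta_{vv'})_+\big)|\xi_{v-v'}|^2\le2(1+2\sqrt\rho)^2\epsilon\big(|S\setminus V_i|+L_{i+1}d_i\big).$$

*Proof.* Fix $j>i$ and put $p_\tau=P_\tau E_jp$. Differentiating the divergence along the flow gives
$$D_j-D_{j-1}=\int_0^\infty\!\!\int\frac{|\nabla p_\tau|^2}{p_\tau}\,d\tau.$$
For $v\in S_j$, define the real function $\psi_v=\langle\hat v,\nabla p_\tau\rangle/p_\tau$. For $w\in V_j$ we have
$$\Big|\int\chi_{\pm w}\psi_vp_\tau\Big|=|\langle\hat v,w\rangle|\,e^{-\tau|w|^2}|\xi_w|.$$

Let $W_v$ consist of the differences $w=v-v'$ with $v'\in S\cap V_j$ and $\langle\hat v,w\rangle>0$. The sets $W_v$ and $-W_v$ are disjoint, and together have at most $2k$ elements. The density $p_\tau$ is an average of translates of $p$. By Theorem 2, the Gram matrix of the corresponding characters in $L^2(p_\tau)$ has norm at most $(1+2\sqrt\rho)^2$. By duality,
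$$2\sum_{w\in W_v}\langle\hat v,w\rangle^2e^{-2\tau|w|^2}|\xi_w|^2\le(1+2\sqrt\rho)^2\int\psi_v^2p_\tau.$$
Sum over $v$ using (6), and integrate over $\tau$, to get
$$\sum_{v\in S_j}\sum_{w\in W_v}\langle\hat v,\hat w\rangle^2|\xi_w|^2\le(1+2\sqrt\rho)^2L_j(D_j-D_{j-1}).$$

Consider the coefficient of an unordered pair $\{v,v'\}$ on the left, with $w=v-v'$. It equals $1$ if $v'$ is in an earlier layer. If both points are in $S_j$ and $|w|>0$, then $|w|=|v|\langle\hat v,\hat w\rangle+|v'|\langle\hat v',-\hat w\rangle$. By Cauchy–Schwarz, the coefficient is
$$\langle\hat v,\hat w\rangle_+^2+\langle\hat v',-\hat w\rangle_+^2\ge\frac{|w|^2}{|v|^2+|v'|^2}\ge1-(\cos\vartheta_{vv'})_+.$$
Pairs with $|w|=0$ have $\vartheta_{vv'}=0$ and need no bound. Sum over $j>i$ and apply (5). ∎

Lemma 3 implies that the points outside a subspace of bounded dimension contribute at most at the Gaussian rate.

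**Proposition 3.** *For every $\eta>0$ there are $d_*$ and $\rho_0>0$ with the following property. Let $|S|\le k$, let $x$ be a unit vector, and let $p$ be $\epsilon$-admissible with $k\epsilon\le\rho_0$. Then there are a subset $S^0\subset S$, a vector $y\ge0$ on $S^0$ with $\|y\|_2\le1$, and a weight $\gamma$ with $\|\gamma\|_2^2\le d_*$, such that*
$$\frac{\big|\int|f_x|^2p-1\big|}{\sqrt{2\epsilon}}\le\sqrt{\langle\gamma,c_y\rangle^2+k-|S^0|}+\eta\sqrt k.\tag{12}$$

Because $\Gamma>1$, near-extremal configurations lie almost entirely in $S^0$. They can then be rescaled to any large size.

**Proposition 4.** *For every $\eta>0$ there are $k_0$, $q$ and $C$ with the following property. For every $k\ge k_0$ there are a configuration $S$ of size at most $k$, a unit vector $x\ge0$ on $S$, and a weight $\gamma$, such that*
$$\langle\gamma,c_x\rangle\ge(\Gamma-\eta)\sqrt k,\qquad\|\gamma\|_1\le C\sqrt k.$$
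*Moreover, $S$ has complexity $(q,M)$ for every $M\ge Ck$.*

Both propositions are proved in Appendix B.

*Proof of Theorem 3.* Proposition 4 shows that the limit exists, and Lemma 2 bounds it. In (12),
$$\langle\gamma,c_y\rangle^2\le\Gamma_{|S^0|}^2\le\Gamma^2|S^0|+o(k).$$
Since $\Gamma>1$, this gives the upper bound.

For the lower bound, take $\gamma$ from Proposition 4, put $\epsilon=\rho/k$, and set
$$p=1\pm(1-\eta)\sqrt{2\epsilon}\sum_w\gamma(w)\chi_w.\tag{13}$$
Then $|p-1|\le C\sqrt{2\rho}\le\eta$ for small $\rho$. Consequently
$$\mathcal D(E_Vp)\le\frac{\int(E_Vp-1)^2}{2(1-\eta)}\le(1-\eta)\epsilon\dim V,$$
so $p$ is $(1-\eta)\epsilon$-admissible. Also $\int|f_x|^2p=1\pm(1-\eta)\sqrt{2\epsilon}\,\langle\gamma,c_x\rangle$. Decreasing $\eta$ completes the proof. ∎

### C. Comparison with Gaussian matrices

We need one elementary estimate. If $y$ is supported on $S$, with $\|y\|_2\le1$ and $\mathcal E(S)\le\tau k^3$, then
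$$\|c_y\|_2^2=\int|f_y|^4\le2\tau^{1/3}k.\tag{14}$$
Indeed, by Cauchy–Schwarz, the differences with at most $\tau^{1/3}k$ representations contribute at most $\tau^{1/3}k$. There are at most $\tau^{1/3}k$ other differences, and $|c_y|\le1$.

**Corollary 1.** *Let $2\le k=o(\sqrt{\log n}/\log\log n)$.*

1. *For every fixed $\rho$, w.h.p. all singular values of all $k$-column submatrices of $\Phi$ lie within $\sqrt{2\rho}+o(1)$ of one.*
2. *Suppose also that $k\to\infty$. Fix $C>0$, and then a sufficiently small $\delta>0$. Let $m=\lceil C\delta^{-2}k\log n\rceil$. Then w.h.p. $\delta_k<\delta$ if $C>2\Gamma^2$, and w.h.p. $\delta_k>\delta$ if $C<2\Gamma^2$.*
3. *For every $\eta>0$ there are $\tau,\rho_0>0$ with the following property. For fixed $\rho\le\rho_0$, w.h.p. every size-$k$ support with $\mathcal E(\mathcal S)\le\tau k^3$ satisfies $\|\Phi_{\mathcal S}^*\Phi_{\mathcal S}-I\|\le(1+\eta)\sqrt{2\rho}$.*

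*Proof.* The first two parts combine Theorem 1 with Theorems 2 and 3. For the third, repeat the proof of Proposition 1, choosing witnesses only among the stated supports. The resulting configuration is mapped injectively onto such a support by a homomorphism, so it also has at most $\tau k^3$ additive quadruples. By (14), $\langle\gamma,c_y\rangle^2\le2d_*\tau^{1/3}k$ in (12). Take $\tau$ small. ∎

The lower bounds use configurations with a bounded number of generators, so they extend to polynomial sparsity.

**Theorem 4.** *For every $\eta\in(0,1)$ there are $\rho_0,\rho_1>0$ with the following property. For each fixed $\rho$ there are $k_0$ and $c>0$ such that, for $k_0\le k\le n^c$, w.h.p.*

1. *$|A^\pm-1|\ge(\Gamma-\eta)\sqrt{2\rho}$, if $\rho\le\rho_0$;*
2. *$A^-\le e^{-(\pi-\eta)\rho}$, if $\rho\ge\rho_1$.*

Comparison with (1) gives the factors $\Gamma^2>1.12$ and $\pi$ stated in the Introduction.

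*Proof.* For the first part, apply Proposition 2 to the density (13). Here $B=2$ and $q$ is bounded, so (4) holds for small $c$.

For the second part we use Kaiser's window [22]. Put $r=(1-\eta/4)\rho/2$ and
$$F(u)=\frac{\sin(\pi\sqrt{u^2-r^2})}{\sqrt{u^2-r^2}}.$$
This function is square integrable, and entire of exponential type $\pi$. By Paley–Wiener, it is the Fourier transform of some $\phi\in L^2[-\frac12,\frac12]$. For $|u|>r$ we have $|F(u)|\le\min(\pi,(|u|-r)^{-1})$. For $|u|\le1$ we have $F(u)\ge\sinh(\pi(r-1))/r$. So the fraction of $\int_{\mathbb R}|F|^2$ outside $[-r,r]$ is $O(r^2e^{-2\pi r})$.

Take $S=\{0,\dots,k-1\}\subset\mathbb Z$. Let $x$ be the unit vector proportional to the averages of $\phi$ over $k$ equal subintervals. As $k\to\infty$, $k^{-1/2}|f_x(u/k)|$ converges locally uniformly to $|F(u)|/\|F\|_2$. Hence, for large $k$, the integral of $|f_x|^2$ outside the arc $[-r/k,r/k]$ is $O(r^2e^{-2\pi r})$.

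Let $p$ be a Fejér mean, of sufficiently high order, of the uniform density on the complement of this arc. Then $0<p\le2$, and for large $k$ and $n$,
$$\mathcal D(p)\le-\log(1-2r/k)\le(1-\eta/8)\log n/m.$$
Proposition 2 with $q=1$ gives $A^-=O(r^2e^{-2\pi r})$ w.h.p. This is at most $e^{-(\pi-\eta)\rho}$ for large $\rho$. ∎

## V. Conclusion

For partial Fourier matrices of prime order and slowly growing sparsity, a union bound becomes tight once it is taken over additive configurations and all their subspaces. The resulting singular values obey the classical estimate for real Gaussian matrices. For large $k$ and small distortion, they are strictly worse than those of complex Gaussian matrices, and supports rich in additive quadruples are the cause.

Three questions remain. Firstly, our upper bounds for the random matrix require $k=o(\sqrt{\log n}/\log\log n)$. This restriction enters only through the counting in Section III. We expect the constant $\Gamma$ to be correct for all large $k=n^{o(1)}$, but in that range we have proved only the lower bound. Secondly, we have not evaluated $\Gamma$. Thirdly, we have not identified the fluctuations of $A^\pm$. A Poisson theorem for embeddings of the extremal configurations would complete the program of [1] for this ensemble.

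## Appendix

### A. Technical proofs for Section III

*Proof of Lemma 1.* A minor formed from short vectors has absolute value at most $(qH)^q\le M^{7q}<n$. So independent short vectors remain independent modulo $n$. The lattice $\mathcal L$ is saturated, so its reduction modulo $n$ has dimension equal to its rank. That reduction is therefore spanned by a maximal independent set of the defining vectors. Adjoining short preimages of an independent subset of $\mathcal F$ proves the rest of part 1.

Let $g_1,\dots,g_q\in\mathbb Z^d$ be the images of the standard basis vectors. Put
$$\kappa(z)=Z^{-1}\prod_{i=1}^q\cos^{2H}(\pi\langle g_i,z\rangle),$$
where $Z$ normalizes the integral. The spectrum of $\kappa$ lies in $\mathcal F$, and hence $\kappa\le|\mathcal F|$.

Let $\Delta(z)$ be the largest distance of any $\langle g_i,z\rangle$ from $\mathbb Z$. By the pigeonhole principle, $\{\Delta\le1/H\}$ has measure at least $H^{-q}$. The product is at least $1/2$ on this set, so $Z\ge H^{-q}/2$. On $\{\Delta>M^{-2}\}$, the product is at most $e^{-4M^2}$. Thus
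$$\Pr\{\Delta(\zeta)>M^{-2}\}\le2M^{6M}e^{-4M^2}\le e^{-M^2}.$$
Outside this event, $|\chi_v(\zeta)-1|\le2\pi/M$ for all $v\in S$. Since $\|x\|_1\le\sqrt k$, part 2 follows.

For part 3, consider the Fourier coefficient at $w\ne0$ of the law of $t\theta/n+\zeta$. The factor from $t$ vanishes if $w\in\mathcal F$, and the factor from $\zeta$ vanishes otherwise. ∎

*Proof of Proposition 2.* Use Lemma 1 with $M=m$. For small $c$, (4) gives $|\mathcal F|\le m^{7q}\le n^{\eta/8}$. So all but a fraction $o(1)$ of the vectors $\theta\in\mathbb F_n^d$ are generic.

For generic $\theta$, put $z_r^\theta=t_r\theta/n+\zeta_r^\theta$, using independent copies of $\zeta$. For each $\theta$, these $m$ points are IID and uniform. There are at most $mn^k\le me^{\rho m}$ copies of $\zeta$, so w.h.p. all of them satisfy the estimate in part 2 of Lemma 1.

Let $a=\int|f_x|^2p$. Let $\mathcal T_\theta$ be the event that both of the following hold:

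- $\prod_rE_Vp(z_r^\theta)\le n^{(1-\eta/2)\dim V}$ for every $V$ spanned by elements of $\mathcal F$;
- $\big|\frac1m\sum_r|f_x(z_r^\theta)|^2-a\big|\le(\log n)^{-1/3}$.

Define $W_\theta=\mathbf 1\{\mathcal T_\theta\}\prod_rp(z_r^\theta)$, and let $W$ be the sum of $W_\theta$ over generic $\theta$. By (2), it suffices to prove that $W>0$ w.h.p.

*First moment.* The mean $\mathbb EW_\theta$ is the probability of the two conditions for IID points with density $p$. Under this law, the average in the second condition has variance at most $ka/m=O(1/\log n)$. So that condition holds w.h.p.

For the first condition, comparison of second derivatives gives, for $0\le y\le B$ and $\tau>0$,
$$y^{1+\tau}-1-(1+\tau)(y-1)\le\tau(1+\tau)B^\tau(y\log y-y+1).$$
Take $\tau=c_1/\log B$, with $c_1=c_1(\eta)$ small. For $\dim V=j$ we get
$$\int(E_Vp)^\tau p=\int(E_Vp)^{1+\tau}\le1+\tau(1-3\eta/4)\epsilon j.$$
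By Markov's inequality, the condition fails for $V$ with probability at most $n^{-\tau\eta j/4}$. There are at most $|\mathcal F|^j$ such subspaces. For small $c$, (4) gives $|\mathcal F|n^{-\tau\eta/4}\le1/m$. Hence $\mathbb EW=(1-o(1))n^d$.

*Second moment.* Given generic $\theta$ and $\theta'$, call $(w,w')\in\mathcal F^2$ a *relation* if $\langle w,\theta\rangle+\langle w',\theta'\rangle=0$ in $\mathbb F_n$. Let $V$ be the rational span of the first components of all relations, and let $j=\dim V$. Put $g=p/E_Vp$, so that $E_Vg=1$. For $\theta\ne\theta'$, the first condition in $\mathcal T_\theta$ gives
$$\mathbb EW_\theta W_{\theta'}\le n^{(1-\eta/2)j}\big(\mathbb E\,g(z_1^\theta)p(z_1^{\theta'})\big)^m.$$

Average over the noise, and expand in Fourier series. Only relations $(w,w')$ contribute. Since $E_Vg=1$, the coefficient of $g$ at such a $w$ vanishes unless $w=0$. In that case $w'=0$, because $\theta'$ is generic. So the inner expectation equals one, and
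$$\mathbb EW_\theta W_{\theta'}\le n^{(1-\eta/2)j}.$$
For $\theta=\theta'$ we have $V=\mathbb Q^d$, and the same bound is immediate.

Fix $\theta'$. By Lemma 1, at most $|\mathcal F|^{2j}n^{d-j}$ vectors $\theta$ give $\dim V=j$. Therefore
$$\mathbb EW^2\le n^{2d}\sum_{j\ge0}\big(|\mathcal F|^2n^{-\eta/2}\big)^j=(1+o(1))n^{2d}.$$
Thus $\Pr\{W>0\}\ge(\mathbb EW)^2/\mathbb EW^2\to1$. ∎

### B. Technical proofs for Subsection IV-B

*Proof of Proposition 3.* Put $\rho=k\epsilon\le1$ and
$$Q(x)=\int|f_x|^2p-\|x\|_2^2=\sum_{v\ne v'}x_v\overline{x_{v'}}\,\xi_{v-v'}.$$
By Theorem 2, every vector $x'$ with $s\le k$ nonzero entries satisfies
$$|Q(x')|\le5\sqrt{s\epsilon}\,\|x'\|_2^2.\tag{15}$$
Fix a small $\beta>0$, and an integer $r$ with $(2/3)^r\le\beta^2$. Implied constants in this proof are absolute.

*Step 1: choosing $S^0$.* For an integer $l\geq0$, let $i(l)$ be the number of layers with $L_j>k2^{-l}$. Then $d_{i(l)}\le2^l$, and
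$$\sum_lk2^{-l}d_{i(l)}\le2\sum_jL_j(d_j-d_{j-1})\le2k.$$
Among any $\lceil2/\beta^2\rceil$ consecutive values of $l$, one therefore has $2^{-l}d_{i(l)}\le\beta^2$. So we can choose $i$ with
$$d_i\le d_*(\beta),\qquad L_{i+1}\le\beta^6k/r^2,\qquad L_{i+1}d_i\le\beta^2k.$$
Put $S^0=S\cap V_i$. Let $x^0$ be the restriction of $x$ to $S^0$, and let $u=\|x^0\|_2^2$.

*Step 2: the remaining layers.* Partition each layer $S_j$, $j>i$, into cells, using $r$ independent uniformly random hyperplanes through the origin of its Euclidean space. Let $K_{vv'}$ be the probability that $v$ and $v'$ share a cell. It equals $(1-\vartheta_{vv'}/\pi)^r$ within these layers, and zero otherwise. Writing $x_{\mathcal C}$ for the restriction to a cell $\mathcal C$, we have
$$Q(x)=Q(x^0)+\mathbb E\sum_{\mathcal C}Q(x_{\mathcal C})+\sum\nolimits^*(1-K_{vv'})x_v\overline{x_{v'}}\,\xi_{v-v'}.\tag{16}$$

Call two points outside $S^0$ *close* if $\cos\vartheta_{vv'}>\beta$. By (6), each point is close to at most $\beta^4k/r^2$ points. Pairs that are not close have $K_{vv'}\le(2/3)^r\le\beta^2$. So the cell containing a given point has expected size at most $2\beta^2k$. By (15) and Jensen's inequality, the middle term of (16) is $O(\beta\sqrt\rho)$.

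Call $v$ *heavy* if $|x_v|^2>1/(\beta^2k)$. There are at most $\beta^2k$ heavy points. Apply the identity (16), and then (15), to the restriction of $x$ to these points. This shows that pairs of heavy points contribute $O(\beta\sqrt\rho)$ to $\sum^*$.

For close pairs, $(1-K_{vv'})^2\le r^2\vartheta_{vv'}^2/\pi^2\le r^2(1-\cos\vartheta_{vv'})$. Pairs with $\vartheta_{vv'}=0$ contribute nothing to $\sum^*$. Over its remaining pairs that are not both heavy, we get
$$\sum\frac{(1-K_{vv'})^2|x_v|^2|x_{v'}|^2}{1-(\cos\vartheta_{vv'})_+}\le\frac{1-u^2}{1-\beta}+2\beta^2.$$
Cauchy–Schwarz and Lemma 3 now give, for $\rho\le\beta^2$,
$$|Q(x)-Q(x^0)|\le\sqrt{2\epsilon(1-u^2)(k-|S^0|)}+O(\beta\sqrt\rho).\tag{17}$$

*Step 3: linearizing on $V_i$.* Replace $p$ by $E_ip$. This preserves $Q(x^0)$ and admissibility, and now $\mathcal D(p)\le d_*\epsilon$. Recall that $s\log s-s+1\ge\frac13\min((s-1)^2,|s-1|)$ for $s\ge0$. Summing over dyadic $b\le1$ gives
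$$\sum_bb\int|p-1|\,\mathbf 1\{|p-1|>b\}\le6d_*\epsilon.$$
So one of the terms with $b_0(\beta)\le b\le\beta$ is at most $\beta\epsilon$, for a suitable $b_0(\beta)>0$. For this $b$, write $p-1=h+h'$, where $h=(p-1)\mathbf 1\{|p-1|\le b\}$. Then $b\int|h'|\le\beta\epsilon$.

For $V\ne0$, let $\psi=E_Vh-\int h$, so that $|\psi|\le2b$. The entropy variational inequality gives
$$\int\psi^2-2\beta\epsilon\le\int\psi p\le\epsilon\dim V+\log\int e^\psi\le\epsilon\dim V+\tfrac12e^{2b}\int\psi^2.$$
Hence $\int\psi^2\le2(1+C\beta)\epsilon\dim V$, for an absolute constant $C$. Define
$$\gamma(w)=|\hat h(w)|\big/\sqrt{2(1+C\beta)\epsilon}$$
on the nonzero differences of $S^0$, and $\gamma=0$ elsewhere. Then $\gamma$ is a weight, with $\|\gamma\|_2^2\le d_*$.

We have $Q(x^0)=\int(|f_{x^0}|^2-u)(h+h')$. The contribution of $h'$ is at most $k\beta\epsilon/b_0$, which is at most $\beta\sqrt\rho$ if $\rho\le b_0^2$. Put $y=|x^0|/\sqrt u$, or $y=0$ if $u=0$. Since $\langle\gamma,c_y\rangle\le\sqrt{2k}$ by Lemma 2,
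$$|Q(x^0)|\le\sqrt{2\epsilon}\,u\,\langle\gamma,c_y\rangle+O(\beta\sqrt\rho).$$
Add (17), and apply Cauchy–Schwarz with the unit vector $(u,\sqrt{1-u^2})$. For small $\beta$ this gives (12). ∎

*Proof of Proposition 4.* It suffices to obtain the value $(\Gamma-O(\eta))\sqrt k$, for small $\eta$.

*Step 1: a weight of bounded norm.* Take $K\to\infty$ along a sequence with $\Gamma_K/\sqrt K\to\Gamma$. For each $K$, take a near-extremal vector and weight, and form the density (13). It is admissible when $\epsilon$ is small enough. Proposition 3 then gives $S^0$, $y$ and a new weight $\gamma$, with $\|\gamma\|_2^2\le d_*$ and
$$\langle\gamma,c_y\rangle^2+K-|S^0|\ge(\Gamma^2-O(\eta))K.$$
But $\langle\gamma,c_y\rangle^2\le\Gamma^2|S^0|+o(K)$, and $\Gamma^2>1.12$. Hence $K-|S^0|=O(\eta K)$, and $\langle\gamma,c_y\rangle\ge(\Gamma-O(\eta))\sqrt K$.

*Step 2: a small difference set.* Fix a small $\tau$. Repeated use of Theorem C splits $S^0$ into a remainder with at most $\tau K^3$ additive quadruples, and boundedly many pieces $B_i$ with $|B_i|\ge c_\tau K$ and $|B_i-B_i|\le C_\tau K$. By (14) and Hölder's inequality, deleting the remainder changes $c_y$ by $O(\tau^{1/12}\sqrt K)$ in $\ell_2$. For small $\tau$, it therefore changes $\langle\gamma,c_y\rangle$ by at most $\eta\sqrt K$.

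Pass to a subsequence on which the number of pieces is constant, and on which every ratio $\max_w|B_i\cap(B_j+w)|/K$ converges. Link $i$ and $j$ when the limit is positive.

For a linked pair, Ruzsa's inequality with $Y=B_i\cap(B_j+w)$ gives $|B_i-B_j|=O_\eta(K)$. Using that inequality again along paths, the union of the pieces in each connected component has a difference set of size $O_\eta(K)$.

For an unlinked pair, Cauchy–Schwarz bounds the squared $\ell_2$-norm of its cross term in $c_y$ by $\max_w|B_i\cap(B_j+w)|=o(K)$. So $\langle\gamma,c_y\rangle$ is the sum of the contributions of the components, up to $o(\sqrt K)$. Restrict to the best component and normalize. We obtain a unit vector $x\ge0$ on a set $B$ with
$$|B|\le K,\qquad|B-B|=O_\eta(K),\qquad\langle\gamma,c_x\rangle\ge(\Gamma-O(\eta))\sqrt K\ge\sqrt K.$$
In particular, $|B|\ge\|x\|_1^2\ge\|c_x\|_2^2\ge K/d_*$.

*Step 3: an almost period.* We follow [21]. Draw $v_1,\dots,v_r$ independently from the distribution $x/\|x\|_1$, where $r=\lceil8d_*/\eta^2\rceil$. The function
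$$w\mapsto\frac{\|x\|_1}{r}\sum_{i=1}^rx_{v_i-w}$$
has mean $c_x$, and mean squared $\ell_2$-error at most $K/r$. Let $\mathcal G\subset B^r$ be the set of tuples with error at most $\sqrt{2K/r}$. It has probability at least $1/2$, so Cauchy–Schwarz gives $|\mathcal G|\ge\frac14(K/d_*)^r$.

The $|B|$ translates $\mathcal G-(v,\dots,v)$, for $v\in B$, all lie in $(B-B)^r$. That set has size $O_\eta(K^r)$. For large $K$, two of the translates must meet. So two tuples in $\mathcal G$ differ by $(w_0,\dots,w_0)$, for some $w_0\ne0$. Therefore
$$\|c_x(\cdot+w_0)-c_x\|_2\le2\sqrt{2K/r}\le\eta\sqrt{K/d_*}.\tag{18}$$
From now on, fix one such $K$, together with $B\subset\mathbb Z^d$, $x$, $\gamma$ and $w_0$.

*Step 4: rescaling.* Given a large $k$, choose an integer $R\le k/K$, with $R=k/K-O_\eta(1)$, that is coprime to the greatest common divisor of the entries of $w_0$. Then $I=\{iw_0/R:0\le i<R\}$ is a set of coset representatives of $\mathbb Z^d$ in the lattice $\mathbb Z^d+\mathbb Zw_0/R$. On this lattice, put
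$$x'=R^{-1/2}\,x*\mathbf 1_I,\qquad\gamma'=R^{-1/2}\,\gamma*\mathbf 1_I.$$
Then $x'$ is a unit vector on at most $k$ points, and $\|\gamma'\|_1=\sqrt R\,\|\gamma\|_1$. For $w\in\mathbb Z^d$ and $0\le i<R$,
$$c_{x'}(w+iw_0/R)=(1-i/R)\,c_x(w)+(i/R)\,c_x(w+w_0).$$
By (18),
$$\langle\gamma',c_{x'}\rangle\ge\sqrt R\,\big(\langle\gamma,c_x\rangle-\eta\sqrt K\big)\ge(\Gamma-O(\eta))\sqrt k.$$

We check the subspace constraints. We have $\gamma'(0)=0$. If $w_0\in V$, then $\gamma'^2$ and $\gamma^2$ give $V$ the same mass. If $w_0\notin V\ne0$, then $V$ meets each set $w+I$ at most once, and only when $w\in V+\mathbb Qw_0$. Its mass is then at most $(\dim V+1)/R\le\dim V$. Replace $\gamma'$ by its even part. This preserves the constraints, by convexity, and it preserves the value, since $c_{x'}$ is even.

Finally, the new lattice is generated by the standard basis and $w_0/R$. These $q=d+1$ generators satisfy one relation, with entries $O_\eta(k)$. Each point in the support of $x'$ is a combination of them with $\ell_1$-norm $O_\eta(k)$. This gives the stated complexity. ∎
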